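# Finite Bases of Logical Equivalence for Three-Valued Paraconsistent Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The propositional fragment of LPQ<sup>⊃,F</sup> is one of 8192 three-valued paraconsistent logics that are normal and ¬-contained in classical logic. It is asked whether, in these logics and their first-order extensions by distribution quantifiers, all logical equivalences follow by replacement from finitely many laws. For all 8192 propositional logics the answer is shown to be yes, although the corresponding statement for four truth values is false. For exactly 8064 of them, finitely many laws also suffice for reasoning from assumed equivalences, and the same classification holds for the first-order extensions. However, 176 first-order extensions are exhibited for which no finite set of laws suffices, even without assumed equivalences. One of them has the connectives of Ciore and the quantifiers of LPQ.

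**Mathematics Subject Classification:** Primary 03B53; Secondary 03B50, 08B05, 03C05

## 1 Introduction

Two formulas are logically equivalent if they always have the same truth value. In classical logic, this can be established by calculation: there are finitely many laws such that every formula can be turned into every equivalent one by replacing subformulas according to those laws. Such a set of laws is called a finite basis. Lyndon [8] proved that every two-valued propositional logic with finitely many connectives has one. Murskii [11] found a three-valued connective for which none exists.

In [9], Middelburg places LPQ<sup>⊃,F</sup> among the three-valued paraconsistent logics that are normal and ¬-contained in classical logic. He notes that these two properties imply several other desirable ones, and he uses thirteen laws of logical equivalence to tell the logics apart. This raises the question whether finitely many laws can also *generate* logical equivalence, and whether that is one more property shared by all these logics. A finite proof system does not settle the question, because it yields an axiomatization of equivalence with a conditional rule, whereas a calculation uses replacement only.

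The following answers are obtained. Throughout, the value of a quantified formula is assumed to depend only on the set of values of its instances.

- If assumed equivalences may be used in a calculation, then finitely many laws suffice exactly when the algebra of truth values is simple. This holds for 8064 of the 8192 algebras, that of LPQ<sup>⊃,F</sup> included, and the quantifiers make no difference (Theorem 1).
- Without assumed equivalences, all 8192 propositional logics have a finite basis (Theorem 2). This fails with four truth values (Proposition 1).
- Theorem 2 does not extend to first-order logic. In 176 of the first-order logics, no set of laws with predicate symbols of bounded arity is a basis (Theorem 3).

The 8192 logics were introduced and studied by Marcos, Carnielli and Coniglio [5, 6], and are known to be algebraizable. Baker's theorem [2] gives a finite basis for those propositional logics whose algebra generates a congruence-distributive variety, such as the propositional fragment of LPQ<sup>⊃,F</sup>. It does not apply to the whole family and does not concern quantifiers. Pynko [13] showed that the algebras of Sette's logic P¹ do not form a variety, which is one case of Corollary 1 below. For Bochvar's external logic, which lies outside the family, the generated variety is axiomatized in [3]. To my knowledge, the finite basis question has not been treated for the family as a whole or for its first-order extensions.

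The paper is organized as follows. First, the logics and their laws are defined (Section 2). Next, calculation from assumed equivalences is treated (Section 3). After that, the propositional logics are shown to have finite bases (Section 4). Then, the first-order counterexamples are given (Section 5). Some remarks close the paper (Section 6).

## 2 The Logics and Their Laws

This section first describes the logics and makes the notion of a basis precise. It then shows that equivalences between certain two-valued formulas can always be calculated.

### 2.1 Tables and quantifiers

The language is that of [9]. It has F, ¬, ∧, ∨, ⊃, ∀, ∃, equality, and countably many function and predicate symbols of each arity. Formulas that differ only in the names of bound variables are identified. The letters p, q, z denote proposition symbols, ∘ a binary connective, and Q a quantifier.

The truth values are t, f and b, of which t and b are *designated*. A *table* is an interpretation of F and the connectives on these values such that:

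- F is f, the connectives are classical on {t, f}, and ¬b is designated;
- a ∧ a′ is designated iff both a and a′ are;
- a ∨ a′ is designated iff at least one of a and a′ is;
- a ⊃ a′ is designated iff a = f or a′ is designated.

This leaves a choice between t and b in 13 entries. The resulting 8192 tables give exactly the three-valued paraconsistent propositional logics that are normal and ¬-contained in classical logic [1].

The quantifiers are distribution quantifiers [4]: the value of Qx A is Q(X), where X is the set of values that A takes as x varies. They are required to be classical on subsets of {t, f}. Moreover, ∀(X) must be designated iff f ∉ X, and ∃(X) iff X ≠ {f}. This leaves 4 choices for ∀ and 16 for ∃. The quantifiers of LPQ are minimum and maximum for the order f < b < t.

A *logic* is a table with a choice of quantifiers. Structures are as in [9]: predicates are three-valued, and equality is designated exactly on pairs of identical elements. We write A ≡ B if A and B have the same value in all structures under all assignments.

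The following abbreviations are used:

| Abbreviation | Stands for |
|---|---|
| T | ¬F |
| A ↔ B | (A ⊃ B) ∧ (B ⊃ A) |
| ∼A | A ⊃ F |
| DA | ∼∼A |
| E(A,B) | D((A ↔ B) ∧ (¬A ↔ ¬B)) |

The last three take only the values t and f. The formula DA is t iff A is designated, and E(A,B) is t iff A and B have the same value. Since Dp and D¬p determine the value of p, every function from {t,f,b}ⁿ to {t,f} is expressed by a Boolean combination of the formulas Dpᵢ and D¬pᵢ.

### 2.2 Laws and bases

A *law* of a logic is a true statement V ≡ W. An *instance* is obtained by first substituting terms for function symbols and free variables, and then substituting formulas for predicate symbols other than equality. To substitute a formula B with distinguished variables u₁,…,uₖ for a k-ary symbol S is to replace each S(s₁,…,sₖ) by B[s₁/u₁,…,sₖ/uₖ]. The other free variables of B are called *parameters*. Function symbols are treated likewise, and bound variables are always renamed to avoid capture.

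Instances of laws are laws. The usual side conditions are built in: law (12) of [9], for example, becomes ∀x(P(x) ∧ q) ≡ (∀x P(x)) ∧ q.

Let Λ be a set of laws and H a set of pairs of sentences, the assumed equivalences. Then ≈ denotes the least equivalence relation on formulas that contains H and all instances of Λ and is compatible with the connectives and quantifiers. A *model* of H is a structure in which the two members of each pair have the same value.

- Λ is a *basis* if, for empty H, A ≡ B implies A ≈ B.
- Λ is a *strong basis* if, for every H, A ≈ B holds whenever A and B have the same value in all models of H under all assignments.

For a propositional fragment, the same definitions apply with all formulas and laws propositional.

The thirteen laws of [9] are not a basis for LPQ<sup>⊃,F</sup>. They remain true when ∀({t,b}) is changed from b to t, whereas ¬∀x P(x) ≡ ∃x ¬P(x) becomes false. (Only law (12) has to be checked. When q is b, both sides are f if P takes the value f, and b otherwise.) This example also shows that the uniqueness statement in Theorem 4 of [9] needs an additional law.

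### 2.3 Two-valued formulas

The first half of the next proof adapts the embedding into classical logic given in [9].

**Lemma 1.** *Every logic has a finite set Λ₀ of laws, with predicate symbols of arity at most one apart from equality, such that the following holds for every H. If A and B are designated under the same assignments in every model of H, then DA ≈ DB. The same holds for every propositional fragment.*

*Proof.* Take a strongly complete Hilbert system for classical logic with equality, formulated with F, ∧, ∨, ⊃, ∀, ∃, modus ponens and generalization. Its axioms can be taken to be the instances of finitely many formulas with the stated arities, such as (∀x P(x)) ⊃ P(y) and x = y ⊃ (P(x) ⊃ P(y)). The system is sound for designation in the given logic.

Call a formula *reduced* if ¬ is applied in it only to atoms. Add the axioms p ∨ ¬p and ¬F. For each formula C among ¬¬p, ¬(p ∘ q) and ¬Qx P(x), add a valid axiom C ↔ C′ with C′ reduced. For the connectives, C′ exists by Section 2.1. For the quantifiers, it exists because the set of values of P is determined by which of

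∃x ∼P(x),  ∃x ∼¬P(x),  ∃x(P(x) ∧ ¬P(x))

are designated. By induction on A, both A and ¬A are provably ↔-equivalent to reduced formulas.

In reduced formulas, read each negated predicate symbol, equality included, as a new predicate symbol. The classical structures that satisfy the atomic instances of p ∨ ¬p then correspond to the three-valued structures, with truth corresponding to designation. By classical completeness, a formula is therefore provable from a set Γ of sentences if it is designated whenever all members of Γ are.

Let Λ₀ consist of DC ≡ T for each of the finitely many axioms C, together with:

1. D(p ⊃ q) ≡ Dp ⊃ Dq and T ⊃ Dq ≡ Dq;
2. D∀x P(x) ≡ ∀x DP(x) and ∀x T ≡ T;
3. E(p,p) ≡ T;
4. Dp ∧ T ≡ Dp and Dp ∧ D(p ↔ q) ≡ Dq ∧ D(p ↔ q).

Let Γ consist of the sentences (V ↔ W) ∧ (¬V ↔ ¬W) with (V,W) ∈ H. For C ∈ Γ we have DC = E(V,W) ≈ E(V,V) ≈ T. By 1 and 2, modus ponens and generalization preserve the property DC ≈ T. Hence D(A ↔ B) ≈ T, and 4 gives

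DA ≈ DA ∧ D(A ↔ B) ≈ DB ∧ D(A ↔ B) ≈ DB.

For the propositional fragment, omit everything that concerns quantifiers or equality. ∎

## 3 Strong Bases

In this section, the tables are first divided into two classes. It is then shown that this division decides whether a strong basis exists.

### 3.1 Simple tables

Let θ be the equivalence relation with classes {t,f} and {b}. A congruence of a table that relates b to t or to f also relates t to f, as is seen by applying D(p ∧ ¬p). So a table is *simple*, that is, has only the two trivial congruences, iff θ is not a congruence.

**Lemma 2.** *Exactly 8064 tables are simple. For each of them there is a formula g(p,q) such that g(a,t) = a for all a, and g(a,f) does not depend on a.*

*Proof.* The set {t,f} is closed under the connectives, and b ∧ f = f ∧ b = b ⊃ f = f. So θ fails to be a congruence iff one of the following holds:

1. b ∧ t = b or t ∧ b = b;
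2. b ∨ t ≠ b ∨ f, or t ∨ b ≠ f ∨ b, or t ⊃ b ≠ f ⊃ b;
3. b ⊃ t = b.

Excluding all three leaves 2 choices for ¬, 2 for ∧, 8 for ∨ and 4 for ⊃. Thus 128 tables are not simple.

In case 1, take p ∧ q or q ∧ p for g. In case 3, take (p ⊃ T) ⊃ (Dp ∧ q).

In case 2, let h(p,q) be p ∨ q, q ∨ p or ∼q ⊃ p, respectively. Then h is classical disjunction on {t,f}, and {h(b,t), h(b,f)} = {t,b}. So there is a two-valued function k with h(a,k(a,t)) = a and h(a,k(a,f)) = t for all a. Express k by a formula and take g = h(p,k(p,q)). ∎

### 3.2 The characterization

The formula g is used in the manner of the switching terms of discriminator varieties.

**Theorem 1.** *If the table of a logic is simple, then the logic has a finite strong basis in which all predicate symbols other than equality have arity at most one. Otherwise it has no strong basis, finite or infinite. The same holds for the propositional fragments.*

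*Proof.* For a simple table, add to Λ₀ the laws

g(p,T) ≡ p,  g(p,E(p,q)) ≡ g(q,E(p,q)).

Suppose that A and B agree in all models of H. By Lemma 1, E(A,B) ≈ E(A,A) ≈ T. Hence

A ≈ g(A,T) ≈ g(A,E(A,B)) ≈ g(B,E(A,B)) ≈ g(B,T) ≈ B.

Now let θ be a congruence and let H = {(T,F)}. Since H has no model, a strong basis would give p ≈ T. Take a one-element structure in which p is b, and relate two formulas if their values there are θ-related. This relation is compatible with the connectives. It is also compatible with the quantifiers, which act in this structure as unary operations that fix t and f. It contains H and all laws, but not (p,T). ∎

The law A ∧ T ≡ A forces case 1 of Lemma 2. So every logic that satisfies it, and LPQ<sup>⊃,F</sup> in particular, has a finite strong basis.

A propositional strong basis is a set of identities of the table that implies all its quasi-identities. This gives the following.

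**Corollary 1.** *The quasivariety generated by a table is a variety iff the table is simple.*

## 4 Finite Bases for the Propositional Fragments

In this section, the 128 tables that are not simple are treated in three groups. After that, the case of four truth values is considered.

All formulas are propositional and H is empty. Each proof starts from the propositional Λ₀ and adds the finitely many laws that it mentions. Formulas A and B with A ≡ B are fixed, and the added laws do not depend on them. By Lemma 1, DA ≈ DB.

Lyndon's theorem [8] states that every two-element algebra with finitely many operations has a finite set Φ of identities that implies all its identities. Such a set will be called a *Lyndon basis*. It is used as follows: if a congruence on the terms over a set X contains all instances of Φ over X, then it contains all identities of the algebra over X.

The quotient of a non-simple table by θ is called its *shadow*. It is an algebra on {0,1}, with 1 the class of b. The shadow of x ∧ y is 0 or xy, and that of x ⊃ y is 0, y, xy or (1−x)y. The laws below are verified by checking when their sides are designated and when they are b.

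A connective is *live* if it takes the value b somewhere. A table is *tight* if its connectives take the value b only when all arguments are b. There are 16 tight tables, one for each set of live connectives. In P¹ no connective is live, and in Ciore all are.

### 4.1 Tables that are not tight

In a non-simple table that is not tight, one of b ∨ f, f ∨ b and t ⊃ b equals b. Accordingly, let r(p,q) be p ∨ Dq, Dq ∨ p or ∼q ⊃ p. Then r(p,q) is b iff p is b, and it is designated iff p or q is. Write ↑p for r(p,T).

**Lemma 3.** *Let the table be neither simple nor tight. If ¬ or ∧ is live, or the shadow of ⊃ is xy or (1−x)y, then there is a finite basis.*

*Proof.* Add ↑¬p ≡ ↑¬↑p and ↑(p ∘ q) ≡ ↑(↑p ∘ ↑q). These make the relation ↑C ≈ ↑C′ a congruence. Add also ↑V ≡ ↑W for each identity V = W of a Lyndon basis of the shadow. Since A = B holds in the shadow, ↑A ≈ ↑B.

If ¬ is live, then the law p ≡ ¬r(¬↑p, ∼Dp) expresses p in terms of ↑p and Dp. So A ≈ B.

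Otherwise, define n(p,q) as p ∧ q if ∧ is live. If ∧ is not live, define it as q ⊃ p or ↑(q ⊃ p) ⊃ p, according as the shadow of ⊃ is xy or (1−x)y. In each case, n(p,↑q) is b iff both p and q are, and it is designated iff p is. Hence we have the laws

p ≡ r(n(p,↑p), Dp),  r(n(p,↑q), Dq) ≡ r(n(q,↑p), Dp).

Using ↑A ≈ ↑B and DA ≈ DB, they give

A ≈ r(n(A,↑B), DB) ≈ r(n(B,↑A), DA) ≈ B. ∎

**Lemma 4.** *Let the table be neither simple nor tight. If ¬ and ∧ are not live and the shadow of ⊃ is 0 or y, then there is a finite basis.*

*Proof.* A *clause* is a formula built from proposition symbols and F by means of ∨. Add the laws:

- p ≡ r(p,F), ¬p ≡ r(F,¬p) and p ∧ q ≡ r(F, p ∧ q);
- p ⊃ q ≡ r(F, p ⊃ q) if the shadow of ⊃ is 0, and p ⊃ q ≡ r(q,∼p) if it is y;
- r(r(p,q),q′) ≡ r(p, q ∨ q′) and r(p,q) ∨ r(p′,q′) ≡ r(p ∨ p′, q ∨ q′).

By induction, they give A ≈ r(U,C) for some clause U and formula C. Here U ∨ C is designated iff A is. So the law r(p,q) ≡ r(p, D(p ∨ q)) and Lemma 1 give A ≈ r(U,DA). Likewise B ≈ r(U′,DB) ≈ r(U′,DA) for some clause U′. The identity U = U′ holds in the shadow.

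Let X be the set of symbols occurring in U or U′. Whenever a clause over X is designated, so is A. Relate clauses V and W over X if r(V,DA) ≈ r(W,DA). The law r(p ∨ p′, q) ≡ r(p,q) ∨ r(p′,q) makes this relation a congruence.

For each identity V = W of a Lyndon basis of the {∨,F}-reduct of the shadow, add the following law, with z a new symbol:

r(V, D(z ∨ (V ∨ W))) ≡ r(W, D(z ∨ (V ∨ W))).

Substitute A for z and clauses over X for the other symbols. By Lemma 1, the second argument of r can then be replaced by DA. So the congruence contains all instances of the Lyndon basis over X, and hence the pair (U,U′). Therefore A ≈ B. ∎

### 4.2 Tight tables

In 11 of the 16 tight tables, either ⊃ is live, or ¬ and one of ∨ and ∧ are live. For these, let p ⇒ q be one of

p ⊃ q,  ¬(p ∨ q) ∨ q,  ¬(p ∧ ¬(p ∧ q))

that uses live connectives only. Then p ⇒ q is b if p and q are both b, and otherwise it has the value of Dp ⊃ Dq.

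**Lemma 5.** *Every tight table has a finite basis.*

*Proof.* Let L be the set of live connectives. Call a formula *live* if it is built from proposition symbols by means of L alone. A live formula is b iff all its symbols are b, and other formulas are never b.

Add the law C ≡ DC for each C that is F, a non-live connective applied to distinct symbols, or one of ¬Dp, Dp ∘ q and p ∘ Dq. By induction, C ≈ DC for every non-live C. This settles the case where A and B are not live. In the remaining case, both are live and have the same set X of symbols.

If L is empty, then A and B are identical. If L = {¬}, then ¬¬p ≡ p suffices. If L is {∧} or {∨}, then the associative, commutative and idempotent laws hold for the live connective and suffice.

In all other cases, ⇒ is available or L = {∧,∨}. Accordingly, let p∗q be (q ⇒ q) ⇒ p or p ∧ (p ∨ q). This formula is live and has the value of Dp unless p and q are both b. It plays the role of Płonka's partition function [12]. With ∗ associating to the left, add

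p∗p ≡ p,  z∗p∗q ≡ z∗q∗p,  z∗p∗p ≡ z∗p,

and, for the live connectives, z∗(p ∘ q) ≡ z∗p∗q and z∗¬p ≡ z∗p. Then A ≈ A∗A ≈ A∗q₁∗…∗qₗ, where q₁,…,qₗ lists X. Appending ∗C for a live C over X only adds repetitions to this list. Hence

A∗C ≈ A and, likewise, B∗C ≈ B, for every live C over X.  (1)

Call a pair (V,W) of live formulas in p₁,…,pₘ, z *admissible* if V and W have the same value whenever z is not b. Substituting z∗p₁∗…∗pₘ for z turns an admissible pair into a law. Indeed, if this formula is b, then all symbols are b and so are both sides. Once this law is added, (1) shows that V ≈ W holds after substituting A for z and any live formulas over X for the pᵢ. We may therefore use finitely many admissible pairs in this way.

*Case ¬ ∉ L.* Use the pairs ((p ∘ q)∗z, (p∗z) ∘ (q∗z)) for ∘ ∈ L. Use also the pairs (V∗z, W∗z) for the identities V = W of a Lyndon basis of {t,f} with the operations in L. All these pairs are admissible because D commutes with the binary connectives.

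The first pairs make C∗A ≈ C′∗A a congruence on the live formulas over X. By the other pairs, this congruence contains all classical identities between such formulas. Hence A ≈ A∗A ≈ B∗A ≈ B.

*Case ¬ ∈ L.* Here ⇒ is available, and ¬(z ⇒ z) is f whenever z is not b. With this formula in place of F and ⇒ in place of ⊃, every two-valued function of p and q is expressed, as long as z is not b, by a live formula in p, q, z. Fix such a formula for F and for each non-live connective.

For C not containing z, let Cᶻ result from C by replacing F and the non-live connectives by these formulas. Then Cᶻ is live and agrees with C whenever z is not b. This translation commutes with substitution and fixes live formulas.

Use the admissible pairs (Vᶻ,Wᶻ) for the laws V ≡ W in Λ₀, and the admissible pair ((Dp)ᶻ, p∗z). Take a calculation of DA ≈ DB from Λ₀. We may assume that it involves only symbols from X, since a member of X can be substituted for any other symbol. Translating each step and substituting A for z gives (DA)ᶻ[A/z] ≈ (DB)ᶻ[A/z]. By the last pair, A∗A ≈ B∗A. By (1), A ≈ B. ∎

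### 4.3 Three values and four values

**Theorem 2.** *Each of the 8192 propositional logics has a finite basis.*

*Proof.* Theorem 1 covers the simple tables, and Lemmas 3–5 cover the others. ∎

The restriction to three values is needed.

**Proposition 1.** *There is a four-valued paraconsistent propositional logic with the same connectives that is normal, is ¬-contained in classical logic, and has no finite basis.*

*Proof.* Murskii's groupoid has elements 0, 1, 2, with 0 absorbing, 1·1 = 0, 1·2 = 1 and 2·1 = 2·2 = 2. Its identities have no finite basis [11].

Take its elements as the designated values, with 0 as t, and add the value f, which interprets F. Let ∧ be the groupoid operation, extended so that f is absorbing. Let ∨ and ⊃ take values in {t,f} according to the conditions of Section 2.1. Put ¬t = f and ¬a = t for all other a. The resulting logic is paraconsistent and normal, and it is classical on {t,f}.

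When all symbols have the value 2, a formula has the value 2 iff it is built with ∧ alone. So a calculation between such formulas consists of such formulas and uses only laws between such formulas. A finite basis would therefore give one for the ∧-reduct.

However, this reduct has the same identities as Murskii's groupoid. Because {0,2} is a two-element semilattice, each identity of the groupoid has the same variables on both sides, and so it survives the addition of an absorbing element. ∎

## 5 First-Order Logics without a Finite Basis

In this section, the table is one of the 11 tight tables for which ⇒ was defined, ∀ is the universal quantifier of LPQ, and ∃ is any of the 16 existential quantifiers. This gives 176 logics. First, a family of laws is presented. Next, an invariant of formulas is constructed. Finally, the invariant is used to show that the laws have no common finite source.

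### 5.1 A family of laws

Fix n ≥ 3 and an n-ary predicate symbol P, and put

Aₙ = ∀x₁…∀xₙ (P(x₁,…,xₙ) ⇒ P(x₂,…,xₙ,x₁)),

Bₙ = ∀x₁…∀xₙ (P(x₂,…,xₙ,x₁) ⇒ P(x₁,…,xₙ)).

**Lemma 6.** *Aₙ ≡ Bₙ.*

*Proof.* Rotation permutes the n-tuples of a structure in finite cycles. Each of the two sentences is f iff some cycle contains both a tuple where P is designated and a tuple where P is f. If there is no such cycle, then each is b iff P is b both at some tuple and at its rotation. ∎

This proof goes round a whole cycle. A calculation cannot do so, because all its formulas must keep the value b in a structure where P is b at only two tuples of the cycle. The next subsection makes this precise.

### 5.2 Colourings

Let N be the structure with domain ℤ/nℤ ∪ {∞} in which:

- P is b at (1,…,n) and (2,…,n+1), and t elsewhere;
- equality is two-valued and all other predicate symbols are constantly t;
- all function symbols, constants included, have the constant value ∞.

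Then Aₙ has the value b in N.

Formulas are now written so that different quantifiers bind different variables, none of which also occurs free. A *colouring* of C is an assignment in N under which every subformula of C has the value b.

**Lemma 7.** *If C has the value b in N under α, then α can be turned into a colouring of C by changing it only on the bound variables of C.*

*Proof.* This follows by induction on C. A connective yields b only if all its arguments are b, and the changes made for different arguments do not interfere. A quantifier yields b only if some instance is b, and we give its variable the corresponding value. ∎

Let c be a colouring of C. Then every atom of C has the form P(y₁,…,yₙ), where the yᵢ are variables. It has a *shift* m ∈ {0,1} such that c(yᵢ) = i + m for all i. Let C<sup>c</sup> be the classical formula about ℤ obtained by replacing each such atom by

y₁ + … + yₙ + m > 0.

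**Lemma 8.** *If colourings c and c′ of C differ on fewer than n free variables of C, then C<sup>c</sup> and C<sup>c′</sup> are equivalent in ℤ.*

*Proof.* Consider an atom with shift m under c and shift m′ under c′. Each of its variables y satisfies c′(y) − c(y) = m′ − m modulo n. The numbers −1, 0, 1 are distinct modulo n. So m′ − m is the same for all atoms containing y. Call it δ(y).

If δ(y) = 1, then m = 0 in all atoms containing y. If δ(y) = −1, then m = 1 in all of them. In both cases, the equation c(y) = i + m shows that y always occupies the same argument position i.

Fewer than n free variables have δ ≠ 0. So there is a position j occupied by none of them. Let Y be the set of variables with δ ≠ 0 that occupy position j. All of them are bound. An atom with m′ ≠ m has exactly one argument in Y, and the other atoms have none.

Consequently, up to rearranging sums, C<sup>c′</sup> results from C<sup>c</sup> by replacing each y ∈ Y by y + δ(y) in the atoms. This does not affect truth, because these variables are bound and translations are bijections of ℤ. ∎

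Let C be a sentence with the value b in N. By Lemmas 7 and 8, it has a colouring c, and the truth of C<sup>c</sup> in ℤ does not depend on c. Call C *positive* if C<sup>c</sup> is true.

For Aₙ and Bₙ, take c(xᵢ) = i and write Σ for x₁ + … + xₙ. Then Aₙ<sup>c</sup> says that Σ > 0 always implies Σ + 1 > 0, and Bₙ<sup>c</sup> says the converse. Thus Aₙ is positive and Bₙ is not.

### 5.3 Underivability

**Theorem 3.** *In each of the 176 logics of this section and for each n ≥ 3, the law Aₙ ≡ Bₙ cannot be calculated from the set of all laws whose predicate symbols have arity less than n. Hence none of these logics has a finite basis.*

*Proof.* A calculation is a chain of steps from K[V′] to K[W′], where K is a context and V′ ≡ W′ is an instance of a law V ≡ W. Every formula in a chain that starts at Aₙ has the value b in N under all assignments. Applying Lemma 7 to the assignment with constant value ∞ shows that it is a sentence. So it suffices to show that each step preserves positivity.

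Substituting terms in a law gives a law with the same predicate symbols. We may therefore assume that V′ and W′ arise from V and W just by substituting a formula B<sub>S</sub>(u₁,…,uₖ) for each k-ary predicate symbol S, where k < n. Choose the bound variables of K, V′ and W′ distinct.

Take a colouring c of K[V′]. Then V′, and hence W′, has the value b under c. By Lemma 7, c can be changed on the bound variables of W′ so that it colours W′ too. Since V′ ≡ W′, it then colours both K[V′] and K[W′]. It remains to show that V′<sup>c</sup> and W′<sup>c</sup> have the same truth value under an arbitrary assignment γ in ℤ.

Each occurrence S(s₁,…,sₖ) in V or W induces a colouring of B<sub>S</sub>:

- each uᵢ receives the value of sᵢ under c;
- each bound variable receives the colour of its copy at that occurrence;
- each parameter keeps its colour under c.

Any two of these colourings differ on at most k < n free variables. By Lemma 8, with the parameters assigned by γ, they all define the same k-ary relation on ℤ.

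Interpret S by this relation, equality classically, and the function symbols arbitrarily. This gives a two-valued structure with domain ℤ. Equality does not occur in V or W, since it does not occur in V′ or W′. Moreover, sᵢ is a variable whenever uᵢ is free in B<sub>S</sub>. By induction on subformulas, V and W therefore have in this structure, under γ, the truth values of V′<sup>c</sup> and W′<sup>c</sup>, respectively. These values are equal because V ≡ W.

Thus positivity is preserved, and Bₙ cannot be reached from Aₙ. A finite set of laws has bounded arities, so by Lemma 6 it is not a basis. ∎

The sentences Aₙ and Bₙ contain neither equality nor function symbols. Theorem 3 therefore remains true if these are removed from the language.

## 6 Concluding Remarks

For three-valued paraconsistent propositional logics, having a finite basis can be added to the consequences of normality and ¬-containment in classical logic listed in [9]. For first-order logics it cannot, although it does hold whenever the table is simple.

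The obstacle in Theorem 3 lies in the restriction to replacement. By Lemma 1, the finite set Λ₀ axiomatizes logical equivalence in every logic considered here once A ≈ B may be inferred from E(A,B) ≈ T. For simple tables, two laws can take the place of this rule. For the connectives of Ciore with the quantifiers of LPQ, no set of laws of bounded arity can.

The classification of the logics with a finite strong basis is complete. For ordinary bases, the first-order logics with a non-simple table, other than the 176 of Section 5, have not been classified here. They include QCiore [7], whose universal quantifier differs from that of LPQ.
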